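# Hausdorff moment problem: A short proof of the rates of reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cumulative distribution function (cdf) on $[0,T]$ can be approximated by a binomial mixture computed from its first $\alpha$ moments. Mnatsakanov (2008) showed that the uniform and $L_1$-errors are of order $1/\alpha$ when the density has a bounded derivative. A short proof of both estimates is given, based on the sign of one function. It uses neither integration by parts nor Taylor's formula, and applies to every Lipschitz density. The resulting bounds hold for each $\alpha\ge1$, with no remainder terms and with a smaller constant in the uniform case.

*Keywords:* Hausdorff moment problem; Binomial mixture; Steffensen's inequality; Uniform rate of approximation; $L_1$-rate of approximation

## 1. Introduction

In the Hausdorff moment problem one is given the moments of a cdf $F$ on a bounded interval $[0,T]$. These moments determine $F$ (see Shohat and Tamarkin, 1943), and two questions remain:

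(a) How can $F$ be approximated from its first $\alpha$ moments?

(b) How large is the error?

A classical answer to (a) uses finite differences of the moments; see Feller (1971) and, for the form (1) below, Mnatsakanov and Ruymgaart (2003). Question (b) was answered for this construction by Mnatsakanov (2008, Theorem 2). He obtained uniform and $L_1$-bounds of order $1/\alpha$, with explicit leading constants, when the density $f$ has a bounded derivative. His proof integrates by parts to reach a beta density, expands $F$ to second order, and estimates the resulting terms through the bias and variance of the beta law. The $L_1$-part of the proof is omitted there.

The same errors govern the rate of convergence in de Finetti's theorem. Mijoule et al. (2016) obtained the $L_1$-rate from a Berry–Esseen bound, and Dolera and Favaro (2020) obtained the uniform rate from Edgeworth expansions. Both allow $f'$ to grow at the endpoints, at the price of much longer proofs. See also Ye and Bickel (2021), who use a normal approximation away from the endpoints. Of the proofs known to us, the original one is the shortest.

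The purpose of this note is to prove both of Mnatsakanov's bounds more simply. Take $T=1$. Each value of the approximant is an integral $\int wf$ with $0\le w\le1$. We compare it with $F(p)$, where $p=\int w$. The function $w-1_{[0,p]}$ has integral zero and has the sign of $t-p$. Therefore, among densities with a given Lipschitz constant, the discrepancy is at most its value for a linear function, which is explicit. Both bounds follow from this one inequality, and nothing is expanded.

The comparison of $w$ with an indicator of equal integral comes from the inequality of Steffensen (1918), and subtracting $f(p)$ is the device of Apéry (1953). Steffensen's inequality has been applied to order statistics, for example by Balakrishnan and Rychlik (2006). Our points $p=k/(\alpha+1)$ are the means of uniform order statistics, which are familiar centering points (van Zwet, 1964). Lee et al. (2025) use a related centering to estimate binomial mixing densities. With the original proof we share the binomial representation (2) and the elementary integrals (3), which carry the same information as the first two beta moments. Both are derived below.

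Section 2 fixes the notation and recalls the bounds to be proved. In Section 3 we record the weak convergence statements (Theorem 1) and prove the main result (Theorem 2). Section 4 contains two examples.

## 2. Notation and assumptions

Let $F$ be a cdf concentrated on $[0,T]$, $0<T<\infty$. Put $\mu_{j,F}=\int t^j\,dF(t)$ and $\mu_F=(\mu_{0,F},\mu_{1,F},\dots)$. For a sequence $\nu=(\nu_0,\nu_1,\dots)$ and an integer $\alpha\ge1$, the approximant is

$$
F_{\alpha,\nu}(x)=(\mathcal K^{-1}_{\alpha,T}\nu)(x)=\sum_{i=0}^{[\alpha x/T]}\sum_{j=i}^{\alpha}\binom{\alpha}{j}\binom{j}{i}\frac{(-1)^{j-i}}{T^j}\,\nu_j,\qquad 0\le x\le T, \tag{1}
$$

where $[\,\cdot\,]$ is the integer part. Let $b_i(t)=\binom{\alpha}{i}t^i(1-t)^{\alpha-i}$ be the binomial probabilities. Since $\binom{\alpha}{j}\binom{j}{i}=\binom{\alpha}{i}\binom{\alpha-i}{j-i}$, the binomial theorem turns (1), for $\nu=\mu_F$, into

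$$
F_{\alpha,\nu}(x)=\int\sum_{i=0}^{[\alpha x/T]}b_i(t/T)\,dF(t). \tag{2}
$$

Euler's integral $\int_0^1t^m(1-t)^n\,dt=m!\,n!/(m+n+1)!$ gives

$$
\int_0^1b_i(t)\,dt=\frac1{\alpha+1},\qquad \int_0^1t\,b_i(t)\,dt=\frac{i+1}{(\alpha+1)(\alpha+2)}. \tag{3}
$$

We write $\to_w$ for weak convergence, and $\|\cdot\|$ and $\|\cdot\|_{L_1}$ for the supremum and $L_1$-norms on $[0,T]$. Theorem 2 of Mnatsakanov (2008) states that if $\nu=\mu_F$ and $F$ has a density $f$ with $f'$ bounded on $[0,T]$, then, as $\alpha\to\infty$,

$$
\|F_{\alpha,\nu}-F\|\le\frac{T}{\alpha+1}\Big\{\|f\|+\frac T2\|f'\|\Big\}+o\Big(\frac1\alpha\Big), \tag{4}
$$

$$
\|F_{\alpha,\nu}-F\|_{L_1}\le\frac{T}{\alpha+1}\Big\{1+\frac{T^2}{12}\|f'\|\Big\}+o\Big(\frac1\alpha\Big). \tag{5}
$$

## 3. Convergence properties of $F_{\alpha,\nu}$

For completeness we first recover Theorem 1 of Mnatsakanov (2008). The argument is the usual law of large numbers, and the result is not needed for Theorem 2.

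**Theorem 1.** *If $\nu$ is the moment sequence of a cdf $G$ on $[0,R]$, then $\mathcal K^{-1}_{\alpha,R}\nu\to_wG$ as $\alpha\to\infty$. In particular, let $X,X_1,X_2$ be independent with cdfs $F,F_1,F_2$ on $[0,T]$. The convergence holds in the following cases.*

(i) *$\nu_j=\mu_{j,F_1}\mu_{j,F_2}$, $R=T^2$, and $G$ is the cdf of $X_1X_2$.*

(ii) *$\nu_j=\sum_{m=0}^j\binom jm\mu_{m,F_1}\mu_{j-m,F_2}$, $R=2T$, and $G$ is the cdf of $X_1+X_2$.*

(iii) *$\nu_j=\mu_{aj+b,F}/\mu_{b,F}$ with $a>0$, $b\ge0$ and $\mu_{b,F}>0$, $R=T^a$, and $G(x)=\mu_{b,F}^{-1}\int_{[0,x^{1/a}]}t^b\,dF(t)$.*

(iv) *$\nu_j=\int\phi^j\,dF$ for a continuous increasing $\phi:[0,T]\to[0,R]$, and $G$ is the cdf of $\phi(X)$, that is, $F\circ\phi^{-1}$ when $\phi$ is invertible.*

**Proof of Theorem 1.** Let $Y$ have cdf $G$ and, given $Y$, let $S$ be binomial with parameters $\alpha$ and $Y/R$. By (2), $\mathcal K^{-1}_{\alpha,R}\nu$ is the cdf of $RS/\alpha$. Moreover,
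$$E(RS/\alpha-Y)^2=E\,Y(R-Y)/\alpha\to0 .$$
In each of (i)–(iv), $\nu$ is the moment sequence of the stated $G$. □

We now come to the main result.

**Theorem 2.** *Let $\nu=\mu_F$, where $F$ has a density $f$ with $|f(s)-f(t)|\le L|s-t|$ for $s,t\in[0,T]$. Then, for every $\alpha\ge1$,*

$$
\|F_{\alpha,\nu}-F\|\le\frac{T\|f\|}{\alpha+1}+\frac{T^2L}{8(\alpha+2)}, \tag{6}
$$

$$
\|F_{\alpha,\nu}-F\|_{L_1}\le\frac{T}{\alpha+1}\Big\{1+\frac{T^2L}{12}\Big\}. \tag{7}
$$

If $f'$ is bounded, we may take $L=\|f'\|$. Thus (6) and (7) imply (4) and (5), without the terms $o(1/\alpha)$ and with $1/8$ in place of $1/2$.

**Proof of Theorem 2.** Replacing $F(x)$ by $F(Tx)$ multiplies $\|f\|$ by $T$ and $L$ by $T^2$, and divides the $L_1$-error by $T$. So we may take $T=1$. The error at $x=1$ is zero. Let $x\in I_k=[\frac{k-1}\alpha,\frac k\alpha)$, where $1\le k\le\alpha$, and put

$$
p=\frac k{\alpha+1},\qquad D=b_0+\dots+b_{k-1}-1_{[0,p]} .
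$$

By (2), $F_{\alpha,\nu}(x)-F(p)=\int_0^1Df\,dt$. By (3),

$$
\int_0^1D\,dt=0,\qquad \int_0^1tD\,dt=\frac{p(k+1)}{2(\alpha+2)}-\frac{p^2}2=\frac{p(1-p)}{2(\alpha+2)} .
$$

A sum of distinct binomial probabilities lies in $[0,1]$, so $D\le0$ on $[0,p]$ and $D\ge0$ on $(p,1]$. Hence

$$
|F_{\alpha,\nu}(x)-F(p)|=\Big|\int_0^1D(t)\{f(t)-f(p)\}\,dt\Big|\le L\int_0^1D(t)(t-p)\,dt=\frac{L\,p(1-p)}{2(\alpha+2)}. \tag{8}
$$

It remains to pass from $F(p)$ to $F(x)$. The point $p$ cuts $I_k$ into two pieces of lengths $(1-p)/\alpha$ and $p/\alpha$, each at most $1/(\alpha+1)$. So $|F(p)-F(x)|\le\|f\|/(\alpha+1)$. Together with (8) and $p(1-p)\le1/4$, this proves (6).

On each piece, $|F(p)-F(x)|$ is at most the increment of $F$ over that piece. Therefore

$$
\int_{I_k}|F(p)-F(x)|\,dx\le\frac{F(k/\alpha)-F((k-1)/\alpha)}{\alpha+1}. \tag{9}
$$

Add (9) to the integral of (8) over $I_k$ and sum over $k$. Since $\sum_{k=1}^\alpha k(\alpha+1-k)=\alpha(\alpha+1)(\alpha+2)/6$, we get

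$$
\|F_{\alpha,\nu}-F\|_{L_1}\le\frac1{\alpha+1}+\frac L\alpha\sum_{k=1}^\alpha\frac{k(\alpha+1-k)}{2(\alpha+1)^2(\alpha+2)}=\frac1{\alpha+1}+\frac{L}{12(\alpha+1)},
$$

which is (7). □

**Remark 1.** The same sign argument gives the upper bound of Mijoule et al. (2016, Theorem 1.2), with a smaller constant. Let $T=1$, let $f$ be continuously differentiable on $(0,1)$, and suppose that $J=\int_0^1s(1-s)|f'(s)|\,ds<\infty$. Then

$$
\|F_{\alpha,\nu}-F\|_{L_1}\le\frac1{\alpha+1}+\frac J{2\alpha}. \tag{10}
$$

Indeed, $g(t)=\int_{1/2}^t|f'(s)|\,ds$ is nondecreasing and integrable, and $|f(t)-f(p)|\le|g(t)-g(p)|$. Writing $D_k$ for $D$, we may therefore replace the bound in (8) by $\int_0^1D_kg\,dt$. Let $r(t)$ be the fractional part of $(\alpha+1)t$. Since $\sum_i(\alpha-i)b_i(t)=\alpha(1-t)$, we have $\sum_{k=1}^\alpha D_k(t)=t-r(t)$ almost everywhere. This function is bounded and has integral zero, so Fubini's theorem gives

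$$
\sum_{k=1}^\alpha\int_0^1D_kg\,dt=\int_0^1|f'(s)|\int_0^s\{r(t)-t\}\,dt\,ds\le\frac J2,
$$

because $\int_0^sr(t)\,dt\le s/2$. Combining this with (9) proves (10).

## 4. Examples

**Example 1.** Let $T=1$ and $f(t)=1+c(2t-1)$ with $|c|\le1$, so that $L=2|c|$. Here $f(t)-f(p)=2c(t-p)$, and (8) is an equality for all $\alpha$ and $k$. For the uniform density, $c=0$, we have $F_{\alpha,\nu}(0)-F(0)=1/(\alpha+1)$, so (6) is an equality as well.

**Example 2.** Take $T=1$ and $\nu_j=9/(j+3)^2$, as in Example 1 of Mnatsakanov (2008). The density is $f(t)=-9t^2\log t$, with $\|f\|=9/(2e)$ and $\|f'\|=9$. Since Theorem 2 has no unspecified remainder, it gives numerical guarantees. For $\alpha=30$ the uniform error is below $0.089$ and the $L_1$-error is below $0.057$. For $\alpha=100$ they are below $0.028$ and $0.018$, respectively.
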